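# Pole-Independent Mean-Square Convergence of Affine Projection Algorithms for Autoregressive Inputs of Order Below the Projection Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Affine projection algorithms are used to obtain fast convergence with colored inputs. Their transient theory usually assumes that the weight error is independent of the current data, although the algorithm has already used most of these data. This paper removes that assumption. We consider a real tapped delay line of length $M$, projection order $K$, and an autoregressive input of order less than $K$ whose i.i.d. innovations are sub-Gaussian and have a bounded density. For every step size $0<\mu<2$, with regularization at most $M$ times the innovation variance, the mean-square time constant is $O(M\log M/(\mu(2-\mu)))$, uniformly over all poles in the closed unit disc. For fixed $K$, this is optimal up to the logarithm. For $M\ge 16K^2+72K$, the noise floor is bounded independently of the poles and of $M$. The constants depend on $K$ and on the innovation law. We also prove mean-square stability of the regularized algorithm for stationary ergodic regressors with positive-definite covariance, and derive an exact $K$-dimensional state recursion for the unregularized algorithm with i.i.d. spherically symmetric regressors.

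**Index Terms**—Affine projection algorithm, autoregressive input, energy conservation, independence assumption, learning curve, transient analysis.

## I. INTRODUCTION

The normalized least mean-squares (NLMS) filter becomes arbitrarily slow as a pole of its input approaches the unit circle. The affine projection algorithm (APA) of Ozeki and Umeda [1] addresses this by using $K$ regressors in each update. The usual explanation, developed by Rupp [2], is that the projection whitens an autoregressive (AR) input of order less than $K$. However, the reuse of data makes the weight error depend on both the current regression matrix and the current noise vector, which makes the explanation hard to prove.

Shin and Sayed [3] described the transient behavior of the APA family by a state recursion of dimension $M^2$, from which they obtained a stability range. Their theorems assume that the weight error is independent of the current projection matrix, and they neglect its dependence on past noise. The analysis in [4] uses a model with independent regressors in finitely many directions, and [5] treats AR inputs at unit step size under further statistical assumptions. The dependence on past noise is included in [6] for a simplified input model, and in [7] after sample correlation matrices are replaced by their means. An exact analysis for finite-alphabet inputs appears in [8]. Rigorous results for dependent data are also available for LMS-type filters [9], [10] and for Markovian stochastic approximation [11]. Their rates involve excitation constants or mixing times, which deteriorate as the poles approach the unit circle. We know of no earlier proof of a nearly optimal, pole-independent rate for APA on a tapped delay line.

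In this paper, we give such a proof. Let the input be AR of order less than $K$, with poles in the closed unit disc and i.i.d. sub-Gaussian innovations of variance $\sigma_z^2$ and bounded density. Let the algorithm use consecutive regressors and a regularization $0\le\epsilon\le M\sigma_z^2$. Theorems 2 and 3 show that, for $0<\mu<2$ and $M\ge16K^2+72K$,

$$
E\|\tilde w_n\|^2\le 2\exp\left(-\frac{c\,\mu(2-\mu)\,n}{M\log 2M}\right)\|\tilde w_0\|^2+\frac{C\mu}{2-\mu}\,\frac{\sigma_v^2}{\sigma_z^2}.
$$

Here $\tilde w_n$ is the weight error and $\sigma_v^2$ is the noise variance. The constants depend only on $K$ and on the normalized innovation law. The bound on the transient term holds for all $M\ge K$. We also show that the restriction on the AR order is necessary.

Two further results parallel the two theorems of [3]. Theorem 1 proves stability of the regularized family for $0<\mu\le2$ and stationary ergodic regressors with positive-definite covariance. Theorem 4 gives an exact state recursion for the unregularized APA with i.i.d. spherically symmetric regressors and $K\le M-2$.

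The arguments build on energy conservation and on the forward and backward prediction residuals of lattice filtering [12]. The use of block small-ball estimates for marginally stable systems follows [13], and one step is a crude discrete form of Turán's lemma [14]. The main new ingredients are a relation that controls the backward residuals by the forward ones, and a Gram-matrix estimate that is uniform in the poles.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $\Vert\cdot\Vert_F$ | Frobenius norm |
| $\Vert\cdot\Vert_q$ | $L^q$ norm of a random variable |
| $A\preceq B$ | $B-A$ is non-negative definite |
| $\nu$ | $\mu(2-\mu)$ |

All data are real. The vectors $u_i$ and $z_i$ are rows, and all other vectors are columns.

Section II defines the algorithms, and Section III studies their stability. Section IV contains the main analysis. Section V derives the exact recursion. Technical proofs are given in the appendices.

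## II. DATA MODEL AND ALGORITHMS

The observations are $d(i)=u_iw^\circ+v(i)$, where $u_i$ is $1\times M$. Fix $K\le M$ and $D\ge1$. Let $U_i$ have the rows $u_i,u_{i-D},\dots,u_{i-(K-1)D}$, and let $d_i$ and $v_i$ contain the corresponding observations and noise samples. Starting from a deterministic $w_0$, the algorithm is

$$
w_i=w_{i-1}+\mu G_i(d_i-U_iw_{i-1}),\qquad G_i=U_i^T(\epsilon I+U_iU_i^T)^{-1},\qquad i\ge1. \tag{1}
$$

Here $\epsilon\ge0$, and a pseudoinverse is used if necessary. This is the family treated in [3, Th. 1]. We make the following assumption throughout.

A.1) *The noise $v(i)$ is i.i.d. with zero mean and variance $\sigma_v^2$, and it is independent of the input data.*

Let $P_i=G_iU_i$, let $\Pi_i$ be the orthogonal projector onto the range of $U_i^T$, and put

$$
\lambda_i=\lambda_{\min}(U_iU_i^T),\qquad \Phi_{n,j}=(I-\mu P_n)\cdots(I-\mu P_{j+1}),\qquad\Phi_{n,n}=I.
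$$

The error $\tilde w_i=w^\circ-w_i$ satisfies

$$
\tilde w_i=(I-\mu P_i)\tilde w_{i-1}-\mu G_iv_i. \tag{2}
$$

Conditioning on the regressors splits the mean-square deviation (MSD) into a transient term and a noise term:

$$
E\|\tilde w_n\|^2=E\|\Phi_{n,0}\tilde w_0\|^2+\mathcal N_n,\qquad 
\mathcal N_n=\mu^2E\Big\|\sum_{j=1}^n\Phi_{n,j}G_jv_j\Big\|^2. \tag{3}
$$

## III. MEAN-SQUARE STABILITY OF APA

### A. Energy Relation

Let $0<\mu\le2$ and $H_j=2\mu P_j-\mu^2P_j^2$. Since $0\preceq P_j\preceq I$, every noise-free trajectory $x_j=(I-\mu P_j)x_{j-1}$ satisfies

$$
\|x_{j-1}\|^2-\|x_j\|^2=x_{j-1}^TH_jx_{j-1}\ge\nu\,x_{j-1}^TP_jx_{j-1}. \tag{4}
$$

In particular, $\|\Phi_{n,j}\|\le1$. Moreover, $\Phi_{n,j}H_j\Phi_{n,j}^T=\Phi_{n,j}\Phi_{n,j}^T-\Phi_{n,j-1}\Phi_{n,j-1}^T$, so that

$$
\sum_{j=1}^n\operatorname{Tr}(\Phi_{n,j}H_j\Phi_{n,j}^T)=M-\|\Phi_{n,0}\|_F^2\le M. \tag{5}
$$

### B. Variance Relation With Reused Noise

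Each noise sample occurs in at most $K$ of the vectors $v_j$. Collecting its coefficients in (3) and applying the Cauchy–Schwarz inequality gives

$$
\mathcal N_n\le K\mu^2\sigma_v^2\sum_{j=1}^nE\|\Phi_{n,j}G_j\|_F^2. \tag{6}
$$

On an eigenvector of $U_j^TU_j$ with eigenvalue $\lambda>0$, the matrices $G_jG_j^T$ and $H_j$ have the eigenvalues

$$
\frac{\lambda}{(\epsilon+\lambda)^2}\quad\text{and}\quad\frac{\mu\lambda\,(2\epsilon+(2-\mu)\lambda)}{(\epsilon+\lambda)^2}.
$$

Both matrices vanish on the kernel of $U_j$. Hence, whenever the denominator is positive,

$$
\mu^2G_jG_j^T\preceq\frac{\mu}{2\epsilon+(2-\mu)\lambda_j}\,H_j. \tag{7}
$$

*Theorem 1 [Stability]:* Assume A.1), $\epsilon>0$, and $0<\mu\le2$. For arbitrary regressors,

$$
\mathcal N_n\le \frac{\mu KM\sigma_v^2}{2\epsilon}.
$$

If $\{u_i\}$ is stationary and ergodic and $E[u_i^Tu_i]$ is positive definite, then $E\|\Phi_{n,0}\|^2\to0$, and the MSD converges to a limit that does not depend on $w_0$. For each $\mu>2$, there are such regressors for which the MSD diverges. $\square$

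The bound follows from (5)–(7). The other statements are proved in Appendix A.

## IV. TRANSIENT ANALYSIS OF APA ON A TAPPED DELAY LINE

We now take $D=1$, $0<\mu<2$, and $u_i=[u(i),\dots,u(i-M+1)]$, with the following input.

A.2) *For $i>-M$,*

$$
u(i)+a_1u(i-1)+\dots+a_{K-1}u(i-K+1)=z(i),
$$

*where all zeros of $\zeta^{K-1}+a_1\zeta^{K-2}+\dots+a_{K-1}$ satisfy $|\zeta|\le1$. The innovations $z(i)$ are i.i.d. with zero mean and variance $\sigma_z^2>0$. They are independent of the initial input samples, which are otherwise arbitrary. For some $B$, the variable $z(i)/\sigma_z$ has a density bounded by $B$, and $E\exp(z(i)^2/(B\sigma_z)^2)\le2$.*

Trailing coefficients may vanish, so every AR order below $K$ is allowed. Repeated poles and poles on the unit circle are allowed as well. For $K\ge2$, A.2) covers the Gaussian and uniform AR(1) inputs simulated in [3].

In this section and in Appendices B and C, $c$ and $C$ denote positive constants that depend only on $K$ and $B$ and may change from line to line. We assume $0\le\epsilon\le M\sigma_z^2$, and in the derivations we rescale the data so that $\sigma_z=1$. Let $\mathcal F_i$ be generated by the input up to time $i$, and put

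$$
a=[1,a_1,\dots,a_{K-1}]^T,\qquad z_i=[z(i),\dots,z(i-M+1)].
$$

The absolute values of the entries of $a$ sum to at most $2^{K-1}$, and

$$
z_i=a^TU_i. \tag{8}
$$

Thus the row space of $U_i$ contains a white regressor. We must show that its other $K-1$ directions cannot cancel the benefit of this one.

### A. Sliding-Window Energy Relation

Suppose that $U_0,\dots,U_n$ have full row rank. Let $\Pi_j'$ project onto the span of $u_{j-1}^T,\dots,u_{j-K+1}^T$, the regressors shared by $U_{j-1}$ and $U_j$. Then

$$
\Pi_j=\Pi_j'+f_jf_j^T,\qquad \Pi_{j-1}=\Pi_j'+b_jb_j^T,
$$

where the unit vectors $f_j$ and $b_j$ are the normalized forward and backward prediction residuals. With $Q_j=I-\Pi_j$, we have

$$
Q_{j-1}-Q_j=f_jf_j^T-b_jb_j^T. \tag{9}
$$

Let $x_{-1},\dots,x_n$ be a noise-free trajectory. Consider any test vectors $h_1,\dots,h_{n+1}$ such that

$$
h_{n+1}=0,\qquad Q_j(h_j-h_{j+1})=0\quad(1\le j\le n). \tag{10}
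$$

Since $Q_jh_{j+1}=Q_jh_j$ and $Q_jx_j=Q_jx_{j-1}$, relation (9) gives

$$
\begin{aligned}
h_j^TQ_{j-1}h_j-h_{j+1}^TQ_jh_{j+1}&=(f_j^Th_j)^2-(b_j^Th_j)^2,\\
h_j^TQ_{j-1}x_{j-1}-h_{j+1}^TQ_jx_j&=(f_j^Th_j)(f_j^Tx_{j-1})-(b_j^Th_j)(b_j^Tx_{j-1}).
\end{aligned} \tag{11}
$$

Summing the first identity over $1\le j\le n$ yields

$$
\boxed{\ \sum_{j=1}^n(b_j^Th_j)^2+\|Q_0h_1\|^2=\sum_{j=1}^n(f_j^Th_j)^2.\ } \tag{12}
$$

Because of (12), no statistical description of the backward residuals is needed.

The matrix $I-\mu P_{j-1}$ is a contraction that commutes with $\Pi_{j-1}$. Therefore

$$
|f_j^Tx_{j-1}|\le\|\Pi_jx_{j-1}\|,\qquad |b_j^Tx_{j-1}|\le\|\Pi_{j-1}x_{j-1}\|\le\|\Pi_{j-1}x_{j-2}\|.
$$

We sum the second identity in (11) and apply the Cauchy–Schwarz inequality and (12). This proves the following.

*Lemma 1 [Test Vectors]:* If $U_0,\dots,U_n$ have full row rank and (10) holds, then

$$
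(h_1^TQ_0x_0)^2\le4\Gamma\Lambda,\qquad\text{where}\quad\Gamma=\sum_{j=1}^n(f_j^Th_j)^2,\quad\Lambda=\sum_{j=0}^n\|\Pi_jx_{j-1}\|^2.\qquad\square
$$

The lemma is deterministic, so the test vectors may depend on future data.

### B. Uniform Decorrelation

Put $\phi_t=[u(t),\dots,u(t-K+1)]^T$ and $V_{s,N}=\sum_{t=s+1}^{s+N}\phi_t\phi_t^T$. Then $U_jU_j^T=V_{j-M,M}$. Let $N_0=8K^2+36K$.

*Lemma 2 [Gram Matrices]:* Under A.2), for $s\ge-M$ and $N\ge N_0$,

$$
E\big[\lambda_{\min}(V_{s,N})^{-4}\mid\mathcal F_s\big]\le CN^{-4}. \tag{13}
$$

If $M\ge N_0$ and $j\ge0$, then also

$$
E\big[\|\Pi_j'z_j^T\|^4\mid\mathcal F_{j-M}\big]\le C. \tag{14}
$$

$\square$

The proof is in Appendix B. In particular, $U_j$ has full row rank almost surely when $M\ge N_0$.

By (8), we may take $f_j$ to be the unit vector in the direction of $(I-\Pi_j')z_j^T$. Define $e_j=\sqrt M f_j-z_j^T$. Then

$$
e_j=\big(\sqrt M-\|(I-\Pi_j')z_j^T\|\big)f_j-\Pi_j'z_j^T,
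$$

and hence

$$
\|e_j\|\le\big|\sqrt M-\|z_j\|\big|+2\|\Pi_j'z_j^T\|.
$$

The first term is at most $|M-\|z_j\|^2|/\sqrt M$, whose fourth moment is bounded. Thus

$$
f_j=\frac{z_j^T+e_j}{\sqrt M},\qquad E\big[\|e_j\|^4\mid\mathcal F_{j-M}\big]\le C. \tag{15}
$$

### C. Convergence Rate

We show that, for every $s\ge0$ and every $\mathcal F_s$-measurable vector $x$,

$$
E\big[\|\Phi_{s+3M,s}\,x\|^2\mid\mathcal F_s\big]\le\Big(1-\frac{c\nu}{\log2M}\Big)\|x\|^2. \tag{16}
$$

Relabel time so that $s$ becomes $-M$, and let $x_j$ be the noise-free trajectory with $x_{-M}=x$. In the proof of (16), all probabilities and expectations are conditional on $\mathcal F_{-M}$.

*1) Long filters, $M\ge2N_0$.* Choose an $\mathcal F_0$-measurable unit vector $\xi$ with $Q_0x_0=\|Q_0x_0\|\xi$. Take $n=2M$ and

$$
h_j=\frac1M\sum_{i=\max(j,M+1)}^{2M}z_i^T(z_i\xi). \tag{17}
$$

These vectors satisfy (10) because of (8). The $z_i$ in (17) are jointly independent of $\mathcal F_0$. We use three estimates.

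First, $h_1^T\xi=M^{-1}\sum_{i=M+1}^{2M}(z_i\xi)^2$ has mean one and second moment at most $C$. By the Paley–Zygmund inequality, $h_1^T\xi\ge1/2$ with probability at least some $p_0=p_0(K,B)>0$.

Second, Appendix C deduces from (15) that

$$
E\,\Gamma\le C\log2M. \tag{18}
$$

Third, let $\omega=1+\epsilon/\min_{0\le j\le2M}\lambda_j$. Divide $(-M,2M]$ into consecutive intervals of length $\lfloor M/2\rfloor$, discarding the remainder. There are at most seven such intervals, and each window $(j-M,j]$ contains one of them. Hence (13) and $\epsilon\le M$ give $E\omega\le C$.

By Markov's inequality, there is an event of probability at least $p_0/2$ on which

$$
h_1^T\xi\ge\tfrac12,\qquad\Gamma\le C\log2M,\qquad\omega\le C.
$$

On this event, Lemma 1 gives $\|Q_0x_{-1}\|^2=\|Q_0x_0\|^2\le16\Gamma\Lambda$. Since $\|\Pi_0x_{-1}\|^2\le\Lambda$, it follows that

$$
\|x_{-1}\|^2\le(1+16\Gamma)\Lambda.
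$$

Also $P_j\succeq\Pi_j/\omega$ for $0\le j\le 2M$. Summing (4), we find on the same event that

$$
\|x_{2M}\|^2\le\|x_{-1}\|^2-\frac{\nu\Lambda}{\omega}\le\Big(1-\frac{c\nu}{\log2M}\Big)\|x_{-1}\|^2.
$$

The norm of the trajectory never increases, whether or not the event occurs. This proves (16).

*2) Short filters, $K\le M<2N_0$.* Put $\delta_j=x_{j-1}^TP_jx_{j-1}$, so that $\|x_j-x_{j-1}\|\le2\sqrt{\delta_j}$. By (8) and the Cauchy–Schwarz inequality,

$$
(z_Mx_{M-1})^2\le a^T(\epsilon I+U_MU_M^T)a\;\delta_M\le(4^K\epsilon+\|z_M\|^2)\,\delta_M.
$$

Writing $x_0=x_{M-1}-\sum_{j=1}^{M-1}(x_j-x_{j-1})$, we obtain

$$
(z_Mx_0)^2\le4M(4^K\epsilon+\|z_M\|^2)\sum_{j=1}^M\delta_j.
$$

The row $z_M$ is independent of $\mathcal F_0$, and $M\le C$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $(z_Mx_0)^2\ge\|x_0\|^2/2$ and $\|z_M\|^2\le C$. In that case $\sum_j\delta_j\ge c\|x_0\|^2$, and (4) again gives (16).

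This second argument is the classical excitation estimate. Used for long filters, it would give a time constant of order $M^3$.

Finally, decrease $c$ so that $c\nu/\log2M\le1/2$, and iterate (16) over $\lfloor(n-s)/3M\rfloor$ blocks. We arrive at the main result.

*Theorem 2 [Transient Performance]:* Assume A.2), $D=1$, $K\le M$, $0<\mu<2$, and $0\le\epsilon\le M\sigma_z^2$. For all $n\ge s\ge0$ and every $\mathcal F_s$-measurable $x$,

$$
\boxed{\ E\big[\|\Phi_{n,s}x\|^2\mid\mathcal F_s\big]\le2e^{-(n-s)/\tau}\|x\|^2,\qquad\tau=\frac{C\,M\log2M}{\mu(2-\mu)}.\ } \tag{19}
$$

The constant $C$ depends only on $K$ and $B$. In particular, it does not depend on the poles or on the initial input samples. $\square$

### D. Steady-State Behavior

Let $M\ge2N_0$. The window of $U_j$ contains $\lfloor M/N_0\rfloor$ disjoint intervals of length $N_0$. By (13), the Gram matrix of each interval has smallest eigenvalue at least $c$ with probability at least $1/2$, conditionally on the input before that interval. The number of intervals with this property therefore stochastically dominates a binomial variable with success probability $1/2$. Since $\lambda_{\min}$ is superadditive, there is a $c_1=c_1(K,B)>0$ with

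$$
\Pr(\lambda_j<c_1M)\le e^{-cM}.
$$

Together with (13) and Hölder's inequality, this gives

$$
E\big[\lambda_j^{-1}\mathbf 1\{\lambda_j<c_1M\}\big]\le CM^{-1}e^{-cM}. \tag{20}
$$

Split each expectation in (6) according to whether $\lambda_j\ge c_1M$. By (7) and (5), the parts with $\lambda_j\ge c_1M$ contribute at most

$$
\frac{K\mu\sigma_v^2}{(2-\mu)c_1}.
$$

For the other parts, apply (19) to the columns of $G_j$, which are $\mathcal F_j$-measurable, and use $\|G_j\|_F^2\le K/\lambda_j$. By (20), their contribution is at most

$$
C\mu^2\sigma_v^2\,\tau M^{-1}e^{-cM}\le\frac{C\mu\sigma_v^2}{2-\mu}.
$$

Undoing the rescaling and using (3), we obtain the following.

*Theorem 3 [Learning Curve]:* Assume A.1), the hypotheses of Theorem 2, and $M\ge16K^2+72K$. Then, for every $n\ge0$,

$$
\boxed{\ E\|\tilde w_n\|^2\le2e^{-n/\tau}\|\tilde w_0\|^2+\frac{C\mu}{2-\mu}\,\frac{\sigma_v^2}{\sigma_z^2},\ } \tag{21}
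$$

where $C$ depends only on $K$ and $B$. $\square$

### E. Sharpness

*1) The time constant.* Let $\epsilon=0$. For any regressors, (4) gives

$$
\|\Phi_{j-1,0}\|_F^2-\|\Phi_{j,0}\|_F^2=\nu\|\Pi_j\Phi_{j-1,0}\|_F^2\le\nu K.
$$

For each $n$, some coordinate unit vector $x$ therefore satisfies $E\|\Phi_{n,0}x\|^2\ge1-n\nu K/M$. Halving the worst-case transient term takes at least $M/(2K\nu)$ iterations. For fixed $K$, the dependence of $\tau$ on $M$ and $\mu$ is thus optimal up to the factor $\log2M$.

*2) The AR order.* Let $K<M$, and take the stationary Gaussian input $u(i)=\beta u(i-K)+z(i)$, which has order $K$. As $\beta\uparrow1$, the finite-dimensional laws of $\sqrt{1-\beta^2}\,u$ converge to those of a $K$-periodic sequence with i.i.d. Gaussian entries in one period.

In this limit, the first $K$ columns of $U_i$ form a circulant matrix up to a row permutation, and this matrix is almost surely nonsingular. The rescaled regularization $(1-\beta^2)\epsilon$ tends to zero. Hence every $P_i$ converges in probability to the projector onto the $K$-periodic vectors of $\mathbb R^M$. For a unit vector $x$ orthogonal to that subspace, $E\|\Phi_{n,0}x\|^2\to1$ for each fixed $n$. No pole-independent rate is therefore possible for AR order $K$.

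*3) The noise term.* For $K=1$ and $\epsilon=0$, (6) and (7) are equalities. With uniformly distributed innovations, $\lambda_j\le3M\sigma_z^2$. Then (5) and (19) give

$$
\liminf_{n\to\infty}\mathcal N_n\ge\frac{\mu\sigma_v^2}{3(2-\mu)\sigma_z^2},
$$

which matches (21) up to a constant.

## V. EXACT LEARNING CURVES FOR SPHERICAL REGRESSORS

The preceding results are bounds. For a different class of inputs, the learning curve can be computed exactly, with the overlap of the $U_i$ and the reuse of noise both retained. Let $\epsilon=0$, $D=1$, and $K\le M-2$, and replace A.2) by the following.

A.3) *The $u_i$ are i.i.d., their law is invariant under orthogonal transformations, and $E\|u_i\|^{-2}<\infty$.*

### A. Data-Dependent Weighting

Let $U_{i,k}$ and $v_{i,k}$ consist of the first $k$ rows of $U_i$ and $v_i$. Let $\Pi_{i,k}$ project onto the range of $U_{i,k}^T$, and put

$$
y_{i,k}=U_{i,k}^T(U_{i,k}U_{i,k}^T)^{-1}v_{i,k},
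$$

with $\Pi_{i,0}=0$ and $y_{i,0}=0$. In place of the deterministic weighting matrices of [3], we use the random weights $I-\Pi_{i,k}$. The state variables are

$$
t_{i,k}=\frac{E\|(I-\Pi_{i,k})\tilde w_i\|^2}{M-k},\qquad0\le k<K.
$$

Each diagonal entry of $(U_{i,k}U_{i,k}^T)^{-1}$ is the inverse squared distance from one row to the span of the others. For $k\ge2$, this squared distance is the squared norm of the row times an independent $\mathrm{Beta}(\frac{M-k+1}2,\frac{k-1}2)$ variable. Hence, for $0\le k\le K$,

$$
\kappa_k:=E\|y_{i,k}\|^2=\sigma_v^2\,E\|u_i\|^{-2}\,\frac{k(M-2)}{M-k-1}. \tag{22}
$$

For $1\le k\le K$, let $r=(I-\Pi_{i-1,k-1})u_i^T$. Given the past data, the direction of $r$ is uniform in a subspace of dimension $M-k+1$. Since $\Pi_{i,k}=\Pi_{i-1,k-1}+rr^T/\|r\|^2$,

$$
T_k:=E\|(I-\Pi_{i,k})\tilde w_{i-1}\|^2=(M-k)\,t_{i-1,\max(k-1,0)}. \tag{23}
$$

This formula also holds for $k=0$.

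Next,

$$
y_{i,k}=y_{i-1,k-1}+\frac{r}{\|r\|^2}\big(v(i)-u_iy_{i-1,k-1}\big).
$$

The reflection $r\mapsto-r$ preserves the conditional law of $u_i$ and leaves the factor in parentheses unchanged. The last term therefore has conditional mean zero, and

$$
E[y_{i,k}^T\tilde w_{i-1}]=E[y_{i-1,k-1}^T\tilde w_{i-1}]. \tag{24}
$$

### B. State Recursion

Multiplying (2) by $\Pi_{i,k}$ gives

$$
\Pi_{i,k}\tilde w_i=(1-\mu)\Pi_{i,k}\tilde w_{i-1}-\mu y_{i,k}. \tag{25}
$$

By (24) and (25), the correlations $p_{i,k}=-E[y_{i,k}^T\tilde w_i]$ satisfy

$$
p_{i,k}=(1-\mu)p_{i-1,k-1}+\mu\kappa_k,\qquad p_{0,k}=p_{i,0}=0.
$$

Taking energies in (25), we find

$$
E\|\Pi_{i,k}\tilde w_i\|^2=(1-\mu)^2E\|\Pi_{i,k}\tilde w_{i-1}\|^2+q_{i,k},
$$

where $q_{i,0}=0$ and, for $k\ge1$,

$$
q_{i,k}=\mu^2\kappa_k+2\mu(1-\mu)p_{i-1,k-1}=\mu^2\Big(\kappa_k+2\sum_{l=1}^{\min(i,k)-1}(1-\mu)^l\kappa_{k-l}\Big). \tag{26}
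$$

The update does not change the component orthogonal to the range of $\Pi_{i,K}$. Therefore

$$
(M-k)t_{i,k}=T_K+(1-\mu)^2(T_k-T_K)+q_{i,K}-q_{i,k}.
$$

Substituting (23) proves the following.

*Theorem 4 [Exact State Recursion]:* Assume A.1), A.3), $\epsilon=0$, $D=1$, and $K\le M-2$. Then $E\|\tilde w_i\|^2=Mt_{i,0}$, where $t_{0,k}=\|\tilde w_0\|^2/M$ and, for $i\ge1$ and $0\le k<K$,

$$
\boxed{\ t_{i,k}=(1-\mu)^2\,t_{i-1,\max(k-1,0)}+\frac{\nu(M-K)\,t_{i-1,K-1}+q_{i,K}-q_{i,k}}{M-k}.\ } \tag{27}
$$

The driving terms are given by (22) and (26). $\square$

For $0<\mu<2$, the coefficient matrix of (27) is non-negative and its row sums are less than one. The driving terms are constant for $i\ge K$, so the MSD converges.

Under A.3), the recursion of [3] reduces to

$$
E\|\tilde w_i\|^2=(1-\nu K/M)E\|\tilde w_{i-1}\|^2+\mu^2\kappa_K.
$$

Table I compares it with (27). The numerical values are for standard Gaussian regressors with $M=16$ and $K=8$.

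**TABLE I.** Independence theory and exact values for $\mu=1$

| | Convergence factor | Steady-state MSD |
|---|---|---|
| Recursion of [3] | $1-\frac KM=\frac12$ | $\frac MK\kappa_K=\frac{16}7\sigma_v^2$ |
| Theorem 4 | $1-\frac1{M-K+1}=\frac89$ | $(M-K+1)\kappa_K-(M-K)\kappa_{K-1}=\frac{23}7\sigma_v^2$ |

## VI. CONCLUSIONS

Under A.2), with $D=1$ and $\epsilon\le M\sigma_z^2$, APA on a tapped delay line has a mean-square time constant of order at most $M\log M/(\mu(2-\mu))$, uniformly in the input poles. For $M\ge16K^2+72K$, its noise floor is uniformly bounded as well. We also proved stability of the regularized family for stationary ergodic regressors with positive-definite covariance, and obtained an exact learning curve under A.3). None of the proofs treats the weight error as independent of reused data.

Several questions remain open. A factor $\log M$ separates our upper and lower bounds on the time constant. The constants from the proof grow rapidly with $K$ and are not meant as design values. Theorems 2 and 3 do not cover general non-AR inputs, $D>1$, or the partial rank algorithm.

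## APPENDIX A
## PROOF OF THEOREM 1

For $\epsilon>0$ and $0<\mu\le2$, the matrices $H_j$ and $U_j$ have the same kernel. By (4), $\|\Phi_{L,0}x\|=\|x\|$ then forces $u_jx=0$ for $1\le j\le L$. By the ergodic theorem, $u_1,\dots,u_L$ almost surely span $\mathbb R^M$ for all large $L$. Hence there are deterministic $L$ and $\delta>0$ with $\Pr(\|\Phi_{L,0}\|\le1-\delta)>0$.

By ergodicity, almost surely $\|\Phi_{s+L,s}\|\le1-\delta$ on infinitely many disjoint intervals. Thus $\|\Phi_{n,0}\|\to0$ almost surely, and bounded convergence gives $E\|\Phi_{n,0}\|^2\to0$.

Extend the data to a two-sided stationary sequence. Then $\mathcal N_n$ is the second moment of $\mu\sum_{j=1-n}^0\Phi_{0,j}G_jv_j$. By (5) and (7), the series $\sum_{j\le0}E\|\Phi_{0,j}G_j\|_F^2$ converges. Inequality (6) holds for any range of indices, so these partial sums are Cauchy in $L^2$. Hence $\mathcal N_n$ converges, and so does the MSD, by (3).

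For $\mu>2$, let the $u_i$ be independent, uniformly chosen coordinate rows multiplied by $\rho$, where $\mu\rho^2/(\epsilon+\rho^2)>2$. Then $I-\mu P_i$ is diagonal, and its diagonal entries have modulus at least one. The entry selected by $u_i$ has modulus at least $\mu\rho^2/(\epsilon+\rho^2)-1>1$. Each coordinate is selected infinitely often, so the transient term diverges whenever $\tilde w_0\ne0$. $\square$

## APPENDIX B
## PROOF OF LEMMA 2

We use two published inequalities.

- Burkholder's inequality [15], combined with Minkowski's, gives $\|\sum_tX_t\|_q^2\le C_q\sum_t\|X_t\|_q^2$ for martingale differences $X_t$ and $q\ge2$. Consequently, any vector $y$ whose entries are affine functions of the innovations satisfies
$$
E\|y\|^q\le C_{q,B}\,(E\|y\|^2)^{q/2}. \tag{28}
$$
- By [16, Th. 1], a nonzero finite linear combination $\sum_l\alpha_lz(l)$ has a density bounded by $\sqrt e\,B\,(\sum_l\alpha_l^2)^{-1/2}$.

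Condition on $\mathcal F_s$ and relabel $s$ as $0$. Write $V=V_{0,N}$ and $\bar V=EV$. For a nonzero $\theta=[\theta_0,\dots,\theta_{K-1}]^T$, put

$$
y(t)=\theta^T\phi_t=\bar y(t)+\sum_{l=0}^{t-1}g(l)z(t-l),\qquad1\le t\le N.
$$

Here $\bar y$ is deterministic, and the causal sequence $g$ solves $a*g=\theta$. Let $\gamma(t)=\sum_{l<t}g(l)^2$, which is the variance of $y(t)$.

*Step 1: The mean Gram matrix.* From $a*g=\theta$ we get $\|\theta\|^2\le4^K\gamma(K)$. Therefore

$$
\bar V\succeq4^{-K}(N-K+1)I\succeq cNI. \tag{29}
$$

*Step 2: Growth of the impulse response.* Let $p(\zeta)=\zeta^K+a_1\zeta^{K-1}+\dots+a_{K-1}\zeta$, with $p(\zeta)=\zeta$ if $K=1$. Its zeros $\zeta_1,\dots,\zeta_K$ lie in the closed unit disc. Evaluated at the forward shift, $p$ annihilates $(g(l))_{l\ge0}$. For any integer $L\ge1$, so does its multiple $\prod_k(\zeta^L-\zeta_k^L)$. Hence

$$
g(l+KL)=\sum_{k=0}^{K-1}\alpha_k\,g(l+kL)\quad(l\ge0),\qquad\sum_k|\alpha_k|\le2^K.
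$$

For $j\ge K$, the Euclidean norm of $g$ on $[jL,(j+1)L)$ is thus at most $2^K\sqrt{\gamma(jL)}$. This gives

$$
\gamma((j+1)L)\le(1+4^K)\gamma(jL).
$$

Take $R=4K+18$ and $L=\lfloor N/(2RK)\rfloor$. Since $N\ge N_0=2RK$, we have $L\ge1$ and $N\le4RKL$. It follows that $\gamma(N)\le C\gamma(KL)$, and

$$
\sigma^2:=E\|y-\bar y\|^2\le N\gamma(N)\le C\,KL\,\gamma(KL). \tag{30}
$$

*Step 3: A small-ball bound for one direction.* Consider the first $R$ consecutive blocks of length $2KL$. Given the input before a block, each $y(t)$ in the second half of that block has a density bounded by $C/\sqrt{\gamma(KL)}$. For $\eta>0$, the event $|y(t)|\le\eta\sqrt{\gamma(KL)}$ thus has conditional probability at most $C\eta$. By Markov's inequality, the conditional probability that it occurs for at least half of these $KL$ samples is also at most $C\eta$.

Otherwise, the energy of $y$ in the block exceeds $\eta^2KL\gamma(KL)/2$, which is at least $c\eta^2\sigma^2$ by (30). Conditioning successively over the $R$ blocks gives

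$$
\Pr(\|y\|\le\delta\sigma)\le C\delta^R\qquad(\delta>0). \tag{31}
$$

Now normalize $\theta$ so that $E\|y\|^2=\sigma^2+\|\bar y\|^2=1$, and let $\delta\le1/4$.

- If $\sigma\ge\sqrt\delta$, then (31) bounds $\Pr(\|y\|\le\delta)$ by $C\delta^{R/2}$.
- If $\sigma<\sqrt\delta$, then $\|\bar y\|\ge\sqrt3/2$, so $\|y\|\le\delta$ implies $\|y-\bar y\|\ge1/2$. By (28), this has probability at most $C\sigma^R\le C\delta^{R/2}$.

After enlarging $C$, we therefore have

$$
\Pr(\|y\|\le\delta)\le C\delta^{R/2}\qquad(\delta>0). \tag{32}
$$

*Step 4: All directions.* Let $Y$ be the $N\times K$ matrix with rows $\phi_t^T\bar V^{-1/2}$. For every unit vector $\psi$, the vector $y=Y\psi$ has $E\|y\|^2=1$ and satisfies (32). Also, (28) gives $\Pr(\|Y\|>1/\delta)\le C\delta^9$.

For $\delta\le1$, choose a $\delta^2$-net of the unit sphere with at most $(3/\delta^2)^K$ points. If $\|Y\|\le1/\delta$ and $\sigma_{\min}(Y)\le\delta$, then $\|Y\psi\|\le2\delta$ at some point of the net. Hence

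$$
\Pr(\sigma_{\min}(Y)\le\delta)\le C\delta^9+C\delta^{R/2-2K}\le C\delta^9.
$$

With $\vartheta=\sigma_{\min}(Y)^2$, we conclude that

$$
V\succeq\vartheta\bar V,\qquad E\vartheta^{-4}\le C. \tag{33}
$$

Together with (29), this proves (13).

*Step 5: The projected innovations.* For $K=1$, (14) is trivial. Otherwise, take $s=j-M$ and $N=M$. Let $\phi_t'=[u(t-1),\dots,u(t-K+1)]^T$, and let $V'$ and $\bar V'$ be the corresponding principal submatrices of $V$ and $\bar V$. With $S=\sum_tz(t)\phi_t'$, (33) gives

$$
\|\Pi_j'z_j^T\|^2=S^T(V')^{-1}S\le\vartheta^{-1}\|(\bar V')^{-1/2}S\|^2.
$$

Since $z(t)$ is independent of $\mathcal F_{t-1}$, Burkholder's inequality and (28) give, for every fixed $\psi$,

$$
\|\psi^TS\|_8^2\le C\sum_t\|\psi^T\phi_t'\|_8^2\le C\,\psi^T\bar V'\psi.
$$

Thus $E\|(\bar V')^{-1/2}S\|^8\le C$. The Cauchy–Schwarz inequality and (33) now give (14). $\square$

## APPENDIX C
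## PROOF OF (18)

Let $Z$ have the rows $z_1,\dots,z_M$. Since $h_j=h_1$ for $j\le M$, (15) gives

$$
\Gamma\le\frac2M\Big(\|Z\|^2\|h_1\|^2+\sum_{j=M+1}^{2M}(z_jh_j)^2+\sum_{j=1}^{2M}\|e_j\|^2\|h_j\|^2\Big).
$$

By (15) and the Cauchy–Schwarz inequality, it suffices to prove

$$
E\|Z\|^4\le C(M\log2M)^2,\qquad E\|h_j\|^4\le C,\qquad E(z_jh_j)^2\le C\quad(j>M). \tag{34}
$$

*First bound.* This is a standard estimate for random Toeplitz matrices; see [17]. The matrix $Z$ is a submatrix of a circulant matrix of order $2M-1$ generated by $z(2-M),\dots,z(M)$, which are independent of $\mathcal F_{-M}$. The eigenvalues of the circulant are discrete Fourier sums of these variables. Their real and imaginary parts are sub-Gaussian with variance parameter at most $CM$. Hence $\Pr(\|Z\|>t\sqrt M)\le CMe^{-ct^2}$, and integration gives the claim.

For the other two bounds, condition on $\mathcal F_0$, so that $\xi=[\xi_0,\dots,\xi_{M-1}]^T$ is fixed.

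*Second bound.* The Hanson–Wright inequality [18] implies $\|z^TAz-\operatorname{Tr}A\|_4\le C\|A\|_F$ for a column $z$ of distinct innovations and any deterministic matrix $A$. The $m$th entry of $h_j$ is

$$
h_j(m)=\frac1M\sum_i\sum_l\xi_l\,z(i-m)z(i-l).
$$

This is a quadratic form with $\|A\|_F^2\le1/M$. Therefore

$$
\big(E\|h_j-Eh_j\|^4\big)^{1/2}\le\sum_{m=0}^{M-1}\|h_j(m)-Eh_j(m)\|_4^2\le C.
$$

Since $\|Eh_j\|\le1$, the claim follows.

*Third bound.* For $j>M$,

$$
z_jh_j=\frac{\|z_j\|^2(z_j\xi)}M+\frac1M\sum_{i=j+1}^{2M}\sum_{m,l=0}^{M-1}\xi_l\,z(j-m)z(i-m)z(i-l).
$$

The first term has bounded $L^2$ norm, by Hölder's inequality and (28). In the sum, the first two time indices are always different.

Consider the terms with three distinct time indices. Monomials belonging to different three-element sets are orthonormal, and each set arises from at most six triples $(i,m,l)$. The second moment of this part is at most

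$$
6M^{-2}\sum_{i,m,l}\xi_l^2\le6.
$$

The remaining terms have $l=m$ or $l=i-j+m$. For fixed $i$, each of these two groups has the form $\sum_t\alpha_tz(t)^2z(t+k)$, with $k\ne0$ and $\sum_t\alpha_t^2\le1$. Write it as

$$
\sum_t\alpha_tz(t+k)+\sum_t\alpha_t\,(z(t)^2-1)\,z(t+k).
$$

The terms of the first sum are orthogonal. So are those of the second, because every factor is centered and the sets $\{t,t+k\}$ are distinct. Each group thus has $L^2$ norm at most $C$. Summing over at most $M$ values of $i$ and dividing by $M$ completes the proof of (34). $\square$

## REFERENCES

[1] K. Ozeki and T. Umeda, "An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties," *Electron. Commun. Jpn.*, vol. 67-A, no. 5, pp. 19–27, 1984.

[2] M. Rupp, "A family of adaptive filter algorithms with decorrelating properties," *IEEE Trans. Signal Processing*, vol. 46, pp. 771–775, 1998.

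[3] H.-C. Shin and A. H. Sayed, "Mean-square performance of a family of affine projection algorithms," *IEEE Trans. Signal Processing*, vol. 52, pp. 90–102, 2004.

[4] S. G. Sankaran and A. A. Beex, "Convergence behavior of affine projection algorithms," *IEEE Trans. Signal Processing*, vol. 48, pp. 1086–1096, 2000.

[5] S. J. M. de Almeida, J. C. M. Bermudez, N. J. Bershad, and M. H. Costa, "A statistical analysis of the affine projection algorithm for unity step size and autoregressive inputs," *IEEE Trans. Circuits Syst. I*, vol. 52, 2005.

[6] T. K. Paul and T. Ogunfunmi, "On the convergence behavior of the affine projection algorithm for adaptive filters," *IEEE Trans. Circuits Syst. I*, vol. 58, 2011.

[7] A. Altieri, "On the correlation between the noise and a priori error vectors in affine projection algorithms," arXiv:2109.06344, 2021.

[8] H. Besbes, Y. Ben Jemaa, and M. Jaidane, "Exact convergence analysis of affine projection algorithm: The finite alphabet inputs case," in *Proc. ICASSP*, 1999.

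[9] R. R. Bitmead and B. D. O. Anderson, "Lyapunov techniques for the exponential stability of linear difference equations with random coefficients," *IEEE Trans. Automat. Contr.*, vol. 25, 1980.

[10] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, 1994.

[11] W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett, "Optimal and instance-dependent guarantees for Markovian linear stochastic approximation," arXiv:2112.12770, 2021.

[12] A. H. Sayed, *Fundamentals of Adaptive Filtering*. New York: Wiley, 2003.

[13] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Proc. COLT*, 2018.

[14] P. Turán, *On a New Method of Analysis and Its Applications*. New York: Wiley, 1984.

[15] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, pp. 19–42, 1973.

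[16] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, vol. 199, no. 2, 2014.

[17] M. W. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 12, 2007.

[18] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
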